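\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{A Short Derivation of the Moment Generating Function of the AoI in
Multi-Source Systems with Two Bufferless Exponential Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a status update system in which independent Poisson sources share two
bufferless exponential servers in series. Either both servers preempt or both
servers block, irrespective of the source of a packet. Moltafet, Leinonen, and
Codreanu used stochastic hybrid systems to find the moment generating function
(MGF) of the stationary age of information (AoI) under these two policies. We
give one short, elementary proof of both formulas. The service clocks divide
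the past into independent and identically distributed windows, and exactly one
packet of each nonempty window is delivered: the last under preemption and the
first under blocking. The MGF is therefore a geometric series. The proof also
gives the exact region of convergence and shows that the stationary AoI of
each source is stochastically smaller under preemption.
\end{abstract}

\section{Introduction}

A monitor that acts on remote measurements needs them to be recent. The age of
information (AoI) \cite{KYG} quantifies this requirement. If the newest update
that the sink holds from a source at time $t$ was generated at time $U(t)$,
the AoI of that source is $t-U(t)$. When an update must be processed after
transmission, as an image must, it passes through two servers before it can
lower the AoI.

Moltafet, Leinonen, and Codreanu \cite{MLC} obtained the moment generating
function (MGF) of the AoI in such a system with several sources, under a
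preemptive policy and under a blocking policy. They used the stochastic hybrid
systems (SHS) technique \cite{YK,Yates}. Their Markov chains have 9 states and
27 transitions for preemption, and 4 states and 10 transitions for blocking.
For each chain, one finds the stationary probabilities, checks that a
first-moment linear system has a non-negative solution, and solves a further
linear system, in 27 and 12 unknowns, respectively.

In this paper, we prove both theorems of \cite{MLC}, for all parameter values,
from basic properties of Poisson processes. We cut the past at instants that
depend on the service clocks but not on the arrivals. The two servers then
simply select one packet from each nonempty piece (Lemma~\ref{lem:window}).
No state space or linear system is needed, and the two policies differ in one
integral. As a consequence, we prove that preemption outperforms blocking for
all rates, which \cite{MLC} suggested on the basis of experiments.

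The closest work in method is \cite{Yates,MM}. Yates \cite{Yates} let idle
servers keep running on ``fake updates'' and showed that the AoI of a single
source in a line of preemptive memoryless servers is a sum of independent
exponential variables. Maranzatto and Michelen \cite{MM} read Poisson clocks
backward in time to identify the AoI in a gossip network with a first passage
time. We borrow both devices, as well as the standard geometric sum over
failed renewal cycles. In those works, a fresher update always replaces an
older one, so it suffices to trace back the newest delivered packet. Here that
packet may belong to another source, and a blocking server keeps the older
packet. Lemma~\ref{lem:window} handles both difficulties.

For a single source and bufferless servers in series, the work in \cite{KMK}
gives the average AoI under blocking, and the work in \cite{SSMD} gives
recursions for the mean peak AoI under both policies. Multi-source MGFs for
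one server appear in \cite{MLC2}, and a two-hop model with a dedicated
transmitter for each source is analyzed by absorbing Markov chains in
\cite{ABUB}. We know of no earlier proof of the two theorems below other than
that of \cite{MLC}.

\section{System Model}

Sources 1 and 2 generate time-stamped packets according to independent Poisson
processes of rates $\lambda_1>0$ and $\lambda_2\ge 0$. A packet visits a
transmitter server, then a sink server, and is then delivered to the sink.
Service times are exponential, with rate $\mu>0$ at the transmitter server and
$\alpha>0$ at the sink server, and they are independent of each other and of
the arrivals. Neither server has a waiting room. We write
$\lambda=\lambda_1+\lambda_2$, $\rho_i=\lambda_i/\mu$, and $\rho=\lambda/\mu$.

Let $\Delta_1$ be the stationary AoI of source 1, that is, its limit in
distribution as the running time of the system tends to infinity, and let
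$M_{\Delta_1}(s)=\E[e^{s\Delta_1}]$. The existence of this limit is part of
the proof. The model covers any one of finitely many independent Poisson
sources: call it source 1 and merge the others into source 2.

\subsection{Packet Management Policies}

Suppose that a packet reaches a busy server. Under the \emph{preemptive
policy}, it takes over the server and the packet in service is discarded.
Under the \emph{blocking policy}, it is itself discarded. Neither rule depends
on the sources of the packets, and the two servers follow the same rule.

\subsection{Summary of the Main Results}

We keep the notation of \cite{MLC}. Let $\bar s=s/\mu$,
$\bar\alpha=\alpha/\mu$, and
\begin{align*}
\Psi&=\bar s(1-\bar s)(\rho-\bar s)(\rho+1-\bar s)
      +\bar\alpha^2\psi_1+\bar\alpha\psi_2,\\
\psi_1&=\rho\bar s-\rho_1+\bar s(1-\bar s),\\
\psi_2&=\rho_1^2(\bar s-1)+\rho_1\rho_2(2\bar s-1)
      +\rho_1(-1+4\bar s-3\bar s^2)\\
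      &\quad+\rho_2\bar s(\rho_2+2-3\bar s)+\bar s(1-3\bar s+2\bar s^2).
\end{align*}
Let $s_0$ be the smallest $s>0$ at which $\Psi=0$. We will see that $s_0$
exists and that, under either policy, $M_{\Delta_1}(s)$ is finite if and only
if $s<s_0$. The next two formulas are Theorems 1 and 2 of \cite{MLC}.

\begin{theorem}\label{thm:pre}
Under the preemptive policy, for $s<s_0$,
\begin{equation}\label{eq:thm1}
M_{\Delta_1}(s)=\frac{\rho_1\bar\alpha(\bar s-\bar\alpha-\rho-1)}{\Psi}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pre}.
\end{proof}

\begin{theorem}\label{thm:blk}
Under the blocking policy, for $s<s_0$,
\begin{equation}\label{eq:thm2}
M_{\Delta_1}(s)=
\frac{\rho_1\bar\alpha^2(\bar s\!-\!\bar\alpha\!-\!\rho)
      (\rho\!+\!1\!-\!\bar s)(\bar\alpha\!+\!\rho\!+\!1\!-\!\bar s)}
     {(\bar\alpha-\bar s)(1-\bar s)(\bar\alpha+\rho)(\rho+1)\Psi}.
\end{equation}
\end{theorem}
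\begin{proof}
See Section~\ref{sec:blk}.
\end{proof}

\section{The Window Technique to Calculate the MGF}

Give the two servers Poisson clocks of rates $\mu$ and $\alpha$, whose points
we call \emph{transmitter ticks} and \emph{sink ticks}. At each of its ticks,
a server completes the packet that it holds, if any. By memorylessness, this
realizes the model. We take the clocks and the arrival processes to be
independent and defined on the whole real line, and we observe the AoI at time
$0$. Almost surely, no two of their points coincide and none is at $0$.

Set $t_0=0$ and, for $k\ge0$, define
\begin{align*}
c_k&=\text{the last sink tick before }t_k,\\
t_{k+1}&=\text{the last transmitter tick before }c_k.
\end{align*}
\emph{Window $k$} is the interval $(t_{k+1},t_k]$, of length
$T_k=t_k-t_{k+1}$; see Fig.~\ref{fig:windows}. If $k\ge1$ and window $k$
contains arrivals, its \emph{survivor} is the last of them under the
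preemptive policy and the first of them under the blocking policy.

\begin{figure}[t]
\centering
\begin{tikzpicture}[font=\footnotesize]
\draw[->] (0,0)--(8.1,0);
\foreach \x in {0.4,4.5,7.7} \draw[dashed] (\x,-0.15)--(\x,1.35);
\foreach \x in {0.4,3.1,4.5,7.0} \fill (\x,0) circle (2.3pt);
\foreach \x in {1.5,2.2,5.4,6.3} \draw[fill=white] (\x,0) circle (2.3pt);
\foreach \x in {0.95,2.65,3.8} \draw[->] (\x,0.6)--(\x,0.05);
\draw[->] (5.4,0.12)--(5.4,0.6);
\node at (0.95,0.78) {first};
\node at (3.8,0.78) {last};
\node at (5.4,0.76) {delivery};
\node at (2.45,1.25) {window 1};
\node at (6.1,1.25) {window 0};
\node at (0.4,-0.35) {$t_2$};
\node at (2.2,-0.35) {$c_1$};
\node at (4.5,-0.35) {$t_1$};
\node at (6.3,-0.35) {$c_0$};
\node at (7.7,-0.35) {$t_0$};
\end{tikzpicture}
\caption{Transmitter ticks ($\bullet$), sink ticks ($\circ$), and arrivals
($\downarrow$). The packet delivered in window 0 is the last arrival of window
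1 under preemption and the first under blocking.}
\label{fig:windows}
\end{figure}

\begin{lemma}\label{lem:window}
Let $k\ge1$, and let the system start in any state before time $t_{k+1}$. Then
the survivor of window $k$, if there is one, is delivered in window $k-1$, and
no other packet is delivered in window $k-1$.
\end{lemma}

\begin{proof}
By construction, every window contains a sink tick, and \emph{all its sink
ticks precede all its transmitter ticks}. So in each window the sink server
first delivers what it held at the start, if anything, and afterwards only
receives packets. It thus suffices to find its content at the end of window
$k$. This is the last (preemption) or the first (blocking) packet transmitted
in window $k$, or nothing if none was transmitted.

Both $t_{k+1}$ and $t_k$ are transmitter ticks, so the transmitter server
begins and ends window $k$ empty. Hence the packets transmitted in this window
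are among its own arrivals, and they keep their order. Under preemption they
include the last arrival, which nothing displaces. Under blocking they include
the first arrival, which finds the server idle.
\end{proof}

Read backward from $0$, the clocks are again independent Poisson processes. By
the strong Markov property, $T_0,T_1,\dots$ are independent copies of a
variable $T$ that is the sum of two independent exponential variables of rates
$\alpha$ and $\mu$. The arrivals are independent of the clocks. Therefore the
windows, together with the arrivals in them, are independent and identically
distributed.

Call window $k\ge1$ \emph{successful} if it has a survivor from source 1, and
let $X_k$ be the age of that survivor at time $t_k$. Success has positive
probability, so the least index $K$ of a successful window is almost surely
finite. By Lemma~\ref{lem:window}, for every start before $t_{K+1}$, the AoI
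of source 1 at time $0$ equals
\begin{equation}\label{eq:rep}
\Delta_1=T_0+T_1+\dots+T_{K-1}+X_K.
\end{equation}
Letting the starting time tend to $-\infty$, we see that \eqref{eq:rep} is the
stationary AoI. Write $\E[Y;A]=\E[Y\mathbf 1_A]$ and put
\begin{align*}
G(s)&=\E[e^{sT}],\\
F(s)&=\E[e^{sT_1};\ \text{window 1 is not successful}],\\
H(s)&=\E[e^{sX_1};\ \text{window 1 is successful}].
\end{align*}
Summing over the value of $K$ in \eqref{eq:rep} gives
\begin{equation}\label{eq:series}
M_{\Delta_1}(s)=G(s)H(s)\sum_{k\ge1}F(s)^{k-1},
\end{equation}
where both sides may be infinite.

\section{AoI Analysis Using the Window Technique}

Let $m=\min(\mu,\alpha)$, $R=\lambda+\mu+\alpha$, and
\[
P(s)=(\mu-s)(\alpha-s).
\]
Then $G(s)=\mu\alpha/P(s)$ for $s<m$, and $G(s)=\infty$ otherwise. We need
only one integral. For $x,y<m$,
\begin{align}
J(x,y)&:=\E\int_0^T e^{xu+y(T-u)}\,du=\frac{G(x)-G(y)}{x-y}\nonumber\\
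&\phantom{:}=\frac{\mu\alpha(\mu+\alpha-x-y)}{P(x)P(y)},\label{eq:J}
\end{align}
and the last expression also holds at $x=y$ by continuity.

Window 1 is successful with $X_1=u$ when a source 1 packet arrives at $t_1-u$
and the window contains no later arrival (preemption) or no earlier arrival
(blocking). Given $T_1=T$, the density of this event on $0<u<T$ is
\begin{equation}\label{eq:density}
\begin{cases}
\lambda_1e^{-\lambda u},&\text{preemptive policy},\\
\lambda_1e^{-\lambda(T-u)},&\text{blocking policy}.
\end{cases}
\end{equation}
The two densities have the same integral. Multiplying it by $e^{sT}$ and
taking expectations gives $G(s)-F(s)=\lambda_1J(s-\lambda,s)$ for $s<m$ under
both policies. Since $G(s)-1=sJ(s,0)$,
\begin{equation}\label{eq:F}
1-F(s)=\lambda_1J(s-\lambda,s)-sJ(s,0)=\frac{D(s)}{P(s)P(s-\lambda)},
\end{equation}
where, by \eqref{eq:J},
\begin{equation}\label{eq:D}
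D(s)=\lambda_1\mu\alpha(R-2s)-s(\mu+\alpha-s)P(s-\lambda).
\end{equation}
Multiplying out shows that $D(s)=-\mu^4\Psi$; see Appendix~\ref{app}.

We have $D(0)>0$ and $D(m)=-\lambda_2\mu\alpha(R-2m)\le0$, so $s_0$ exists and
$s_0\le m$. Since $F$ is increasing, \eqref{eq:F} shows that $F(s)<1$ for
$s<s_0$ and $F(s)\ge1$ for $s_0\le s<m$. Thus \eqref{eq:series} is infinite
for $s\ge s_0$, while for $s<s_0$,
\begin{equation}\label{eq:master}
M_{\Delta_1}(s)=\frac{G(s)H(s)}{1-F(s)}
=\frac{\mu\alpha P(s-\lambda)}{D(s)}\,H(s).
\end{equation}

\subsection{Preemptive Policy}\label{sec:pre}

By \eqref{eq:density} and \eqref{eq:J},
\[
H(s)=\lambda_1J(s-\lambda,0)=\frac{\lambda_1(R-s)}{P(s-\lambda)}.
\]
Hence \eqref{eq:master} becomes
\begin{equation}\label{eq:pre}
M_{\Delta_1}(s)=\frac{\lambda_1\mu\alpha(R-s)}{D(s)},
\end{equation}
which is \eqref{eq:thm1}. This proves Theorem~\ref{thm:pre}.\hfill$\square$

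\subsection{Blocking Policy}\label{sec:blk}

By \eqref{eq:density} and \eqref{eq:J},
\[
H(s)=\lambda_1J(s,-\lambda)=\frac{\lambda_1\mu\alpha(R-s)}{P(s)P(-\lambda)}.
\]
Hence \eqref{eq:master} becomes
\begin{equation}\label{eq:blk}
M_{\Delta_1}(s)=\frac{\lambda_1\mu\alpha(R-s)}{D(s)}\cdot
\frac{\mu\alpha P(s-\lambda)}{P(s)P(-\lambda)},
\end{equation}
which is \eqref{eq:thm2}. This proves Theorem~\ref{thm:blk}.\hfill$\square$

\section{Validations and Comparison of the Policies}

In \cite{MLC}, the MGF is obtained as the limit of the transient MGFs. This
limit agrees with ours for every $s<s_0$. Indeed, start the system at time
$-\tau$ in a fixed state in which all ages are at most $a$, and let
$Z=T_0+\dots+T_K$. The AoI at time $0$ equals \eqref{eq:rep} when $\tau>Z$,
and it is at most $a+Z$ for every $\tau$. Summing over $K$ as in
\eqref{eq:series} gives
\[
\E[e^{sZ}]=\frac{G(s)(G(s)-F(s))}{1-F(s)}<\infty.
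\]
So dominated convergence applies as $\tau\to\infty$, with the bound
$\max(1,e^{s(a+Z)})$.

Two known cases serve as checks. If $\lambda_2=0$, then $F(s)=G(s-\lambda)$,
and the preemptive MGF reduces to $G(s)\lambda/(\lambda-s)$. This is the MGF
of the sum of three independent exponential variables found in \cite{Yates}.
For general $\lambda_2$, differentiating \eqref{eq:pre} at $s=0$ gives the
preemptive average AoI
\[
\E[\Delta_1]=\frac1R+
\frac{(\lambda+\mu)(\lambda+\alpha)(\mu+\alpha)}{\lambda_1\mu\alpha R}.
\]
As $\alpha\to\infty$, it tends to the single-server value $(1+\rho)/\lambda_1$
of \cite{YK}.

Finally, we compare the policies. For a single source and exponential service,
preemption in favor of the freshest packet is known to be age-optimal in
multihop networks \cite{BSS}. With several sources, preemption can also destroy
a source 1 packet in favor of a source 2 packet. Nevertheless, it remains
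better than blocking.

\begin{corollary}
Let $\Delta_1^{\mathrm P}$ and $\Delta_1^{\mathrm B}$ be the stationary AoI of
source 1 under the preemptive and the blocking policy. Then
$\Delta_1^{\mathrm B}$ has the distribution of
$\Delta_1^{\mathrm P}+Y_\mu+Y_\alpha$, where the three terms are independent,
and $Y_\nu$ is $0$ with probability $\nu/(\lambda+\nu)$ and is otherwise
exponential with rate $\nu$. In particular, $\Delta_1^{\mathrm P}$ is
stochastically smaller than $\Delta_1^{\mathrm B}$, it has a smaller variance,
and
\[
\E[\Delta_1^{\mathrm B}]-\E[\Delta_1^{\mathrm P}]
=\frac{\lambda}{\mu(\lambda+\mu)}+\frac{\lambda}{\alpha(\lambda+\alpha)}.
\]
\end{corollary}

\begin{proof}
The first factor of \eqref{eq:blk} is \eqref{eq:pre}. The second equals
\[
\prod_{\nu=\mu,\alpha}\left(\frac{\nu}{\lambda+\nu}
+\frac{\lambda}{\lambda+\nu}\cdot\frac{\nu}{\nu-s}\right)
=\E[e^{sY_\mu}]\,\E[e^{sY_\alpha}].
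\]
An MGF that is finite near $0$ determines the distribution.
\end{proof}

\section{Conclusions}

For Poisson sources sharing two bufferless exponential servers, we recovered
both MGFs of \cite{MLC} from one sample-path lemma and one geometric series.
The policies differ only in whether the last or the first arrival of a window
survives. This explains the common factor $\Psi$ in the two denominators and
leads to the stochastic ordering of the policies.

\appendices
\section{Verification of $D(s)=-\mu^4\Psi$}\label{app}

Both sides are homogeneous of degree four in
$(s,\lambda_1,\lambda_2,\mu,\alpha)$, so we may take $\mu=1$. Insert
\[
(1+\alpha-s)(\rho+\alpha-s)=(1-s)(\rho-s)+\alpha(R-2s)
\]
into \eqref{eq:D} and use $\psi_1=s(\rho+1-s)-\rho_1$. This gives
\[
-D(s)=s(1-s)(\rho-s)(\rho+1-s)+\alpha(R-2s)\psi_1.
\]
Since $R=\alpha+\rho+1$, it remains to check that
$(\rho+1-2s)\psi_1=\psi_2$. Both sides equal
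\[
2s^3-3(\rho+1)s^2+\big((\rho+1)^2+2\rho_1\big)s-\rho_1(\rho+1).
\]

\end{document}
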